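# Optimal Recovery of Locally Distinguishable Communities without Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider community recovery in the *local stochastic block model* (LSBM) of Worrell and Lamperski, in which edges are more informative between vertices with closer attributes. They proved that almost exact recovery is possible when the local difference $D_\ell$ satisfies $D_\ell\sqrt n\to\infty$, the attribute dimension is fixed, and the parameters are known. We give necessary and sufficient conditions for both almost exact and exact recovery, at every edge density and in every dimension. One polynomial-time algorithm, which is given no model parameters, meets both conditions. Whenever almost exact recovery is possible, its expected number of misclassified vertices is at most $1+o(1)$ times that of the best estimator that knows the model, plus $o(1)$. The results extend to unknown monotone connection functions, including ones whose communities are not globally distinguishable. We also compute the exact recovery threshold. It is set by the corners of the attribute cube in low dimension, and it changes when the dimension reaches order $\log n$.

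## 1 Introduction

In a vertex-attributed graph, the information that an edge carries about community membership can depend on the attributes of its endpoints. Worrell and Lamperski [19] call communities *locally distinguishable* if, as two attribute vectors approach each other, an edge becomes more likely within a community and less likely between communities. They show that similarity graphs of training data can have this property, and they model it by the LSBM. In that model, two vertices with attributes in $[0,1]^m$ at scaled distance $t\in[0,1]$ are adjacent with probability $p+\alpha(1-t)$ if they share a community, and with probability $q-\beta(1-t)$ otherwise.

**The existing guarantee.** Let $D_\ell=p-q+\alpha+\beta$ and suppose that $p\ge q$. The main theorem of [19] (Theorems 3.1 and 7.1 there) concerns an algorithm that is given $(p,q,\alpha,\beta)$. If $D_\ell\ge c_1(m)/\sqrt n$, then with high probability it misclassifies at most a fraction $c_2(m)/(nD_\ell^2)$ of the $n$ vertices. Both constants are doubly exponential in $m$.

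Our goal is to replace this guarantee with an optimal one. Define

$$S=\frac{nD_\ell^2}{(p+\alpha)(1-q+\beta)}\ \ge\ nD_\ell^2,$$

and let $\varepsilon_n$ be the least probability of misclassifying one vertex when the model and all other labels are revealed. The results compare as follows.

| | Worrell and Lamperski | This work |
|---|---|---|
| Almost exact recovery | if $nD_\ell^2\to\infty$ | if and only if $S\to\infty$ |
| Exact recovery | left open | if and only if $n\varepsilon_n\to0$ |
| Error for finite $n$ | $c_2(m)/(nD_\ell^2)$ | $Ce^{-cS}$ in mean, with absolute constants |
| Optimal error | not addressed | attained up to a factor $1+o(1)$ and a term $o(1/n)$ |
| Dimension | fixed | arbitrary |
| Model parameters | known | unknown |

We prove these results in a larger model, which allows $p<q$ and replaces the two affine functions by monotone ones.

### 1.1 Organization

Section 2 gives motivation, a schematic of the algorithm, and related work. Section 3 defines the model and states the main results. Sections 4–7 treat the components of the algorithm. Section 8 assembles them and gives matching lower bounds, and Section 9 lists remaining questions. The longer proofs are in the appendices.

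## 2 Motivation and related work

### 2.1 Regimes outside the existing guarantee

First, suppose that $p+\alpha$ and $D_\ell$ are both of order $d/n$, so that degrees are of order $d$. The guarantee of [19] needs $d/\sqrt n\to\infty$, whereas $S\to\infty$ only needs $d\to\infty$.

Second, the assumption $p\ge q$ excludes the communities that motivate the model. The mean scaled distance between two attribute vectors is at most $1/\sqrt6$. So if $p\ge q$, the mean internal density exceeds the mean external density by at least $(1-1/\sqrt6)D_\ell$, and the communities are globally distinguishable. In contrast, if $m=1$ and $\alpha+\beta=3D_\ell$, the two mean densities are equal. Our results cover this case.

Third, the edge probabilities of a similarity graph are rarely known and need not be affine in the distance. An optimal method has to learn how much weight to give each distance.

### 2.2 Schematic of the algorithm

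Steps 1–3 below keep the architecture of [19], with a different implementation of each step. Steps 4 and 5 make the error optimal.

> **Algorithm 1** Schematic.
> 1. Cover the attribute space by overlapping cubes.
> 2. In each cube, split a seed set by semidefinite programming, and label other vertices by a vote of the seeds.
> 3. Make the signs of the local labelings consistent.
> 4. Estimate the edge probabilities as functions of distance.
> 5. Relabel each vertex by a likelihood ratio test, using estimates computed without that vertex.

### 2.3 Related work

**The stochastic block model.** When $\alpha=\beta=0$, the exact recovery threshold is due to Abbe, Bandeira and Hall [2] and to Mossel, Neeman and Sly [17]. The latter characterize almost exact and exact recovery at all densities through a one-vertex problem, and our conditions extend theirs. The optimal error exponent was found in [22] and attained efficiently in [7, 8]. Error bounds that also capture the polynomial prefactor appear in [23, 24]. Xu, Jog and Loh [20] attain the optimal exponent for unknown edge weight distributions by discretizing them. In all of these models, the law of an edge depends only on the labels of its endpoints.

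**Spatial block models.** The closest sharp results concern the geometric block model of [1], in which locations are observed. Its exact recovery threshold was found by Gaudio, Niu and Wei [11] for step functions, and by Gaudio and Jin [9] for distance-dependent edge probabilities. General pairwise observations are treated in [10, 15], and kernels of unbounded range in one dimension in [3]. These are first-order thresholds for logarithmic degrees in fixed dimension, and the algorithms use the connection functions. Their interaction scale contains on the order of $\log n$ vertices, so they do not cover the LSBM, and our results do not cover their scaling. Unknown connection functions are considered by Kitamura and Laage [16], who bound the error of a localized spectral method under Lipschitz assumptions, and in [5] for a weight-dependent model. We know of no earlier sharp result for the LSBM.

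**Techniques.** The analysis of a semidefinite program by Grothendieck's inequality comes from Guédon and Vershynin [13]. Stitching overlapping local solutions appears in [6, 18, 19]. Leave-one-out refinement followed by sign alignment comes from Gao, Ma, Zhang and Zhou [8]. Three further ingredients are needed here.

- A hypercontractive inequality for distances (Lemma D.1) lets us learn the model in any dimension. Its proof follows classical arguments of Glimm [12] and Beckner [4].
- A perturbation bound (Lemma E.2) handles unbounded likelihood ratios.
- A Fourier second moment calculation (Appendix F) gives the converse at all densities at once.

## 3 The local stochastic block model with general profiles

**The model.** Let $V=[n]$. The labels $\sigma_i$ are uniform on $\{-1,1\}$, the attributes $x_i$ are uniform on $[0,1]^m$, and all are independent. Write $t(x,y)=\|x-y\|_2/\sqrt m$ and $t_{ij}=t(x_i,x_j)$. The *profiles* are functions $a,b:[0,1]\to[0,1]$, with $a$ nonincreasing and $b$ nondecreasing. Given the labels and attributes, the adjacency variables $A_{ij}$, $i<j$, are independent Bernoulli variables with means

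$$p_{ij}=\begin{cases}a(t_{ij})&\sigma_i=\sigma_j,\\ b(t_{ij})&\sigma_i\ne\sigma_j.\end{cases}$$

We observe $G=(A,x)$. The LSBM is the case $a(t)=p+\alpha(1-t)$, $b(t)=q-\beta(1-t)$, with $\alpha,\beta\ge0$. The dimension and the profiles may depend on $n$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\operatorname{sign}(0)=1$.

**Local difference and resolution.** Let $D_\ell=a(0)-b(0)$, which we assume is positive. Let $D_g=a(1)-b(1)$ and $\Lambda=\max\{1,-D_g/D_\ell\}$. An integer $k\ge1$ is a *resolution* if

$$a(0.9/k)-b(0.9/k)\ge D_\ell/10. \tag{1}$$

In the LSBM this means $k\ge(\alpha+\beta)/D_\ell$. In particular, if $p\ge q$, then $k=1$ is a resolution and $\Lambda=1$.

**Signal strength.** For $u,w\in[0,1]$ define

$$\chi(u,w)=\frac{(u-w)^2}{\max\{u,w\}(1-\min\{u,w\})},\qquad H^2(u,w)=(\sqrt u-\sqrt w)^2+(\sqrt{1-u}-\sqrt{1-w})^2,$$

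with $\chi(u,u)=0$. The Hellinger distance $H$ is a metric. Its square is jointly convex and is at most the Kullback–Leibler divergence.

Let $\phi(u)=\arcsin\sqrt u$ and $\psi=|\phi(u)-\phi(w)|$. Then $H=2\sin(\psi/2)$, and $\sin\psi=|u-w|/(\sqrt{u(1-w)}+\sqrt{w(1-u)})$ for $u\ne w$. Hence

$$\chi/4\le H^2\le2\chi. \tag{2}$$

Set

$$S=n\chi(a(0),b(0)),\qquad T=n\sup_t\chi(a(t),b(t)),\qquad N=\frac n{k^m},\qquad S_k=\frac S{k^m}.$$

For $u>w$ we have $\chi=(1-\frac wu)(1-\frac{1-u}{1-w})$. So $\chi\le1$, and $\chi$ does not increase when the interval $[w,u]$ shrinks. The supremum in $T$ is therefore attained at $t=0$ or $t=1$, and at $t=0$ if $D_g\ge0$. If $D_g<0$, then

$$\frac Sn\ge\frac{D_\ell}{b(1)+D_\ell}\cdot\frac{D_\ell}{1-a(1)+D_\ell}\ge\frac{|D_g|}{2\Lambda b(1)}\cdot\frac{|D_g|}{2\Lambda(1-a(1))}.$$

In all cases,

$$S\le T\le4\Lambda^2S. \tag{3}$$

Finally, let $h(t)=\frac12H^2(a(t),b(t))$ and $\bar h(x)=\mathbb E\,h(t(x,y))$, where $y$ is uniform on the cube. By (2), $h\le T/n$.

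**Recovery.** The *loss* of $\hat\sigma\in\{-1,1\}^n$ is

$$L(\hat\sigma)=\frac1n\min_{\omega=\pm1}|\{i:\omega\hat\sigma_i\ne\sigma_i\}|,$$

which is one minus the agreement used in [19]. An estimator recovers *almost exactly* if $L\to0$ in probability, or equivalently $\mathbb EL\to0$. It recovers *exactly* if $\mathbb P(L=0)\to1$. Recovery is *possible* if some estimator achieves it, even one that knows $a$ and $b$ and has unlimited running time.

The *oracle error* $\varepsilon_n$ is the least error probability of a guess for $\sigma_1$ based on $G$ and $(\sigma_j)_{j\ne1}$.

### 3.1 Recovery results

**Theorem 3.1.** *Suppose that $k$ is a resolution and $\Lambda k^m=O(1)$. This holds with $k=1$ for every LSBM with $p\ge q$, in every dimension.*

1. *Almost exact recovery is possible if and only if $S\to\infty$.*
2. *Exact recovery is possible if and only if $n\varepsilon_n\to0$.*
3. *Every estimator has $\mathbb EL\ge(1-o(1))\varepsilon_n$. If $S\to\infty$, then Algorithm 6 has*
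$$\mathbb EL\le(1+o(1))\varepsilon_n+o(1/n).$$

*Algorithm 6 takes only $(G,k)$ as input, runs in polynomial time, and achieves each kind of recovery whenever it is possible.*

*Proof.* See Section 8. □

For fixed $m$, the theorem also covers every LSBM with $q-p=O(D_\ell)$. In the critical scaling, its second condition can be made explicit.

**Corollary 3.2.** *Consider an LSBM with $p\ge q$ in which $nh(t)/\log n\to h_\infty(t)$ uniformly. Let $\Gamma$ be the Cramér rate function of $(Y-\frac12)^2$, where $Y$ is uniform on $[0,1]$. Then $\varepsilon_n=n^{-I+o(1)}$, where*

$$I=\begin{cases}\int_{[0,1]^m}h_\infty(\|y\|_2/\sqrt m)\,dy& m\text{ fixed},\\[2pt] h_\infty(1/\sqrt3)& m\to\infty,\ m/\log n\to0,\\[2pt] \min_{0\le u\le1/4}\big\{h_\infty(\sqrt{u+1/12})+\gamma\,\Gamma(u)\big\}& m/\log n\to\gamma\in(0,\infty),\\[2pt] h_\infty(1/\sqrt6)& m/\log n\to\infty.\end{cases}$$

*Exact recovery is possible if $I>1$ and impossible if $I<1$.*

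*Suppose in addition that $m$ is fixed, $h_\infty$ is strictly decreasing, and the ratios $a(0)/b(0)$ and $(1-b(0))/(1-a(0))$ are bounded. Then exact recovery is possible if and only if*

$$n\bar h(\mathbf 0)-\log n+\left(m+\tfrac12\right)\log\log n\to+\infty.$$

*Proof.* See Appendix F. □

**Example 3.3.** Let $p=q=\frac12$ and $\alpha=\beta$, with $nD_\ell^2$ of order $\log n$. Then $h(t)=1-\sqrt{1-D_\ell^2(1-t)^2}$. For $m=1$, exact recovery is possible if and only if

$$nD_\ell^2-6\log n+9\log\log n\to+\infty.$$

The critical value of $nD_\ell^2/\log n$ rises from $6$ to $2(1-1/\sqrt3)^{-2}\approx11.20$ when $1\ll m\ll\log n$. It falls to $2(1-1/\sqrt6)^{-2}\approx5.71$ when $m\gg\log n$, because the sample then has no points near the corners. □

## 4 Constructing local vertex subsets

A *patch* is a closed, axis-parallel cube of side $1/k$ in $[0,1]^m$ whose corners lie in $\frac1{2k}\mathbb Z^m$. There are $(2k-1)^m\le k^{2m}$ patches. Two patches are *adjacent* if they differ by a shift of $1/(2k)$ in one coordinate. The *core* of a patch consists of its points at scaled distance at most $0.4/k$ from its center. When $k=1$ there is only one patch, whatever the dimension.

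> **Algorithm 2** Local vertex subset construction.
> **Input:** attributes $x$ and resolution $k$.
> 1. Let $V_1$ be the first $\lfloor n/2\rfloor$ vertices and $V_2$ the rest.
> 2. For each patch $Q$ and $d\in\{1,2\}$, let the *seed set* $W^{Q,d}$ contain the vertices of $V_d$ with attributes in the core of $Q$. If its size is odd, remove its last vertex.
> 3. Let the *target set* $U^{Q,d}$ contain the vertices of $V_{3-d}$ with attributes in $Q$.

**Lemma 4.1.** *We have $t_{ij}\le0.9/k$ for all $i\in W^{Q,d}$ and $j\in W^{Q,d}\cup U^{Q,d}$. Fix an absolute constant $\zeta>0$. With probability at least $1-Ck^{2m}e^{-cN}$, the following hold for all $Q$ and $d$.*

1. *The set $W=W^{Q,d}$ satisfies $N/5\le|W|\le N$ and $|\sum_{i\in W}\sigma_i|\le\zeta|W|$.*
2. *$|U^{Q,d}|\le N$, and $|U^{Q,d}\cap U^{Q',d}|\ge N/5$ for every $Q'$ adjacent to $Q$.*

*Proof.* See Appendix A. □

## 5 Local community detection

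The local method of [19] needs the model parameters to center the adjacency matrix. We instead require the seed labels to be exactly balanced, so that any constant centering cancels.

> **Algorithm 3** Local community detection.
> **Input:** $G$, a seed set $W$, and its target set $U$.
> 1. Maximize $\sum_{i,j\in W}A_{ij}X_{ij}$, to additive error $1$, over $X\succeq0$ with unit diagonal and $\sum_{i,j}X_{ij}=0$.
> 2. Compute a top eigenvector of $X$. Set $z_i=1$ on its $|W|/2$ largest entries and $z_i=-1$ on the others.
> 3. For $j\in U$, set $z_j=\operatorname{sign}\sum_{i\in W}A_{ij}z_i$. Return $z$.

Ties are broken by a fixed rule. Let $\mathcal F_d$ be the information given by the labels and attributes in $V_d$ and the edges inside $V_d$.

**Theorem 5.1.** *There are absolute constants $\zeta,c_0,S_0>0$ with the following property. Let $k$ be a resolution with $S_k\ge S_0$. Condition on labels and attributes for which $W=W^{Q,d}$ satisfies statement 1 of Lemma 4.1, and let $\omega=\operatorname{sign}\sum_{i\in W}z_i\sigma_i$.*

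1. *With probability at least $1-e^{-N/5}$, the vectors $\omega z$ and $\sigma$ differ on at most $|W|/200$ vertices of $W$.*
2. *Condition also on $\mathcal F_d$, and suppose that this event occurs. Then the events $\{\omega z_j\ne\sigma_j\}$, $j\in U^{Q,d}$, are independent, and each has probability at most $\delta:=e^{-c_0S_k}$.*

*Proof.* See Appendix B. □

## 6 Local community agglomeration

The error bound of [19] doubles with each merge. We only compare the original local labelings with one another, so errors do not accumulate.

> **Algorithm 4** Agglomeration.
> **Input:** the labelings $z^{Q,d}$ returned by Algorithm 3.
> 1. Link $(Q,1)$ to $(Q,2)$, and link $(Q,d)$ to $(Q',d)$ for adjacent patches. Fix a rooted spanning tree of this connected graph.
> 2. Moving away from the root, negate a labeling if it disagrees with its parent on more than half of their common vertices.
> 3. For $j\in V_{3-d}$, set $\hat\sigma_j=z_j^{Q,d}$, where $Q$ is the first patch containing $x_j$ in a fixed order.

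We call the result $\hat\sigma$ of Algorithms 2–4 the *initial labeling*.

**Theorem 6.1.** *Let $k$ be a resolution with $S_k\ge S_0$. For every $u>0$,*

$$\mathbb EL(\hat\sigma)\le\delta+Ck^{2m}e^{-cN},\qquad \mathbb P(L(\hat\sigma)>2u)\le2(e\delta/u)^{un}+Ck^{2m}e^{-cN}.$$

*In particular, for every LSBM with $p\ge q$ and all $n$ and $m$, the choice $k=1$ gives*

$$\mathbb EL(\hat\sigma)\le Ce^{-cS},\qquad\mathbb P(L(\hat\sigma)>C/S)\le Ce^{-cn}.$$

*Proof.* See Appendix C. □

Since $S\ge nD_\ell^2$, the last inequality already gives the guarantee of [19, Theorem 7.1] with absolute constants and unknown parameters.

## 7 Estimating the profiles

We use histograms whose bins have nearly equal probability. We then mix the two estimates slightly, which limits the influence of a mislabeled neighbor.

> **Algorithm 5** Profile estimation.
> **Input:** $G$, $k$, and the initial labeling $\hat\sigma$.
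> 1. Let $M=\lceil\exp((\log n)^{3/4})\rceil$. Sort the distances of $n_0=\lfloor|V_1|/2\rfloor$ fixed disjoint pairs in $V_1$. Cut $[0,1]$ into bins at the distances of ranks $M,2M,\dots,(\lfloor n_0/M\rfloor-1)M$.
> 2. On each bin $B$, let $\hat a$ be the edge density among pairs $\{i,j\}\subset V_2$ with $t_{ij}\in B$ and $\hat\sigma_i=\hat\sigma_j$. Define $\hat b$ likewise with $\hat\sigma_i\ne\hat\sigma_j$. An empty class has density $0$.
> 3. Set $\hat s=\min\{N\chi(\hat a(0),\hat b(0)),\log n\}$ and $\tau=\min\{\frac12,e^{-\sqrt{\hat s}}\}$.
> 4. Return $\check a=(1-\tau)\hat a+\tau\hat b$ and $\check b=(1-\tau)\hat b+\tau\hat a$.

Put $s=\min\{S_k,\log n\}$. The remaining guarantees assume that

$$k\text{ is a resolution},\qquad S_k\to\infty,\qquad\log(T/S_k)=o(\sqrt s). \tag{4}$$

By (3), this holds in the setting of Theorem 3.1 whenever $S\to\infty$. It also allows $k$ and $\Lambda$ to grow. It implies $k^m=n^{o(1)}$.

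Let $\pi$ be the law of $t_{12}$, and let $\pi_x$ be its law given $x_1=x$. Set $\eta=\exp(-s^{2/3})$ and $\Delta=\sqrt{T/n}$.

**Theorem 7.1.** *Assume (4). There is a deterministic set $J\subset[0,1]$ with $\mathbb P(\pi_{x_1}(J)>\eta)=o(1/n)$ such that the following hold with probability $1-o(1/n)$.*

1. *$L(\hat\sigma)\le\eta$ and $e^{-C\sqrt s}\le\tau\le e^{-c\sqrt s}$.*
2. *The sum $H(\check a(t),a(t))+H(\check b(t),b(t))$ is at most $C\Delta$ for all $t$, and at most $C\sqrt\tau\,\Delta$ for $t\notin J$.*

*Proof.* See Appendix D. □

The bound on $\pi_{x_1}(J)$ matters in high dimension. There, the hardest vertices can see distances that are rare in the graph as a whole, and the estimates must be accurate at those distances too.

## 8 Community detection algorithm

> **Algorithm 6** Community detection.
> **Input:** $G$ and $k$.
> 1. Compute the initial labeling $\hat\sigma^{(0)}$ of $G$.
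> 2. For each $v\in V$, run Algorithms 2–5 on $G-v$ to obtain $\hat\sigma^{(v)}$, $\check a$ and $\check b$. With the convention $0/0=1$, compute
> $$\lambda_v=\sum_{j\ne v}\hat\sigma_j^{(v)}\left[A_{vj}\log\frac{\check a(t_{vj})}{\check b(t_{vj})}+(1-A_{vj})\log\frac{1-\check a(t_{vj})}{1-\check b(t_{vj})}\right].$$
> 3. Give $v$ the label $\operatorname{sign}(\lambda_v)\cdot\operatorname{sign}\big(\sum_{j\ne v}\hat\sigma_j^{(0)}\hat\sigma_j^{(v)}\big)$.

The algorithm solves at most $2(n+1)k^{2m}$ semidefinite programs of order at most $n$. So it uses polynomially many arithmetic operations in $n$ and $m$ whenever $k^m\le n$.

**Theorem 8.1.** *Under (4), the output of Algorithm 6 satisfies $\mathbb EL\le(1+o(1))\varepsilon_n+o(1/n)$, and $\varepsilon_n\le e^{-cS_k}$.*

*Proof.* See Appendix E. □

**Theorem 8.2.** *For $n\ge16$, every estimator satisfies $\mathbb EL\ge\varepsilon_n/(1+12/\sqrt n)$. If, along a subsequence, $T\le n^{o(1)}$ and $n\varepsilon_n$ is bounded away from zero, then exact recovery is impossible.*

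*Proof.* See Appendix F. □

*Proof of Theorem 3.1.* By (3), the quantities $S_k$, $S$ and $T$ have the same order. Theorems 8.1 and 8.2 give statement 3, as well as almost exact recovery when $S\to\infty$. If $S$ is bounded along a subsequence, Lemma E.1 bounds $\varepsilon_n$ away from zero there. Theorem 8.2 then rules out almost exact recovery.

If $n\varepsilon_n\to0$, the preceding argument shows that $S\to\infty$. Thus Algorithm 6 has $\mathbb P(L>0)\le n\mathbb EL\to0$. Otherwise $n\varepsilon_n$ is bounded away from zero along a subsequence. Lemma E.1 gives $T=O(\log n)$ there, and Theorem 8.2 rules out exact recovery. □

**Choosing $k$.** Any integer larger than a resolution is a resolution. Suppose that $m$ is fixed, and that $\Lambda$ and the smallest resolution are bounded. By Lemma E.1, the condition $n\varepsilon_n\to0$ forces $\liminf S/\log n>0$, so $k=\lceil\log\log n\rceil$ satisfies (4). Exact recovery in this setting therefore does not require knowing a resolution.

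## 9 Discussion

We determined when almost exact and exact recovery are possible in the LSBM, which answers the first question in [19, Section 9]. Up to the $o(1/n)$ term, there is no asymptotic cost to not knowing the parameters, or even the shape of the profiles.

Several questions remain. Because of that term, Theorem 3.1 identifies the optimal error to a factor $1+o(1)$ only while $n\varepsilon_n$ stays bounded away from zero. Condition (4) excludes profiles whose signal is confined to a polynomially small radius. Finally, we have not tested the algorithm numerically, and a practical version should avoid repeating the first four steps for each vertex.

## References

[1] E. Abbe, F. Baccelli, and A. Sankararaman, *Community detection on Euclidean random graphs*, arXiv:1706.09942.

[2] E. Abbe, A. S. Bandeira, and G. Hall, *Exact recovery in the stochastic block model*, IEEE Transactions on Information Theory, 62 (2016).

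[3] K. Avrachenkov, B. R. Vinay Kumar, and L. Leskelä, *Community detection on block models with geometric kernels*, arXiv:2403.02802, revised December 2026.

[4] W. Beckner, *Inequalities in Fourier analysis*, Annals of Mathematics, 102 (1975).

[5] R. Bernard and R. Lachièze-Rey, *Distinguishability and community recovery in the weight-dependent random connection model*, arXiv:2611.37625.

[6] Y. Chen, G. Kamath, C. Suh, and D. Tse, *Community recovery in graphs with locality*, ICML, 2016.

[7] Y. Fei and Y. Chen, *Achieving the Bayes error rate in synchronization and block models by SDP, robustly*, arXiv:1904.09635.

[8] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, *Achieving optimal misclassification proportion in stochastic block models*, Journal of Machine Learning Research, 18 (2017).

[9] J. Gaudio and A. Jin, *Exact recovery in the geometric SBM*, arXiv:2512.22773.

[10] J. Gaudio and A. Jin, *Exact recovery in the geometric hidden community model*, arXiv:2601.17591.

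[11] J. Gaudio, X. Niu, and E. Wei, *Exact community recovery in the geometric SBM*, arXiv:2307.11196.

[12] J. Glimm, *Boson fields with nonlinear self-interaction in two dimensions*, Communications in Mathematical Physics, 8 (1968).

[13] O. Guédon and R. Vershynin, *Community detection in sparse networks via Grothendieck's inequality*, Probability Theory and Related Fields, 165 (2016).

[14] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963).

[15] M. Hoeneveld, M. Otto, and R. Sala, *Discretization-free exact recovery in geometric community detection*, arXiv:2609.01635.

[16] Y. Kitamura and L. Laage, *Estimating stochastic block models in the presence of covariates*, arXiv:2402.16322.

[17] E. Mossel, J. Neeman, and A. Sly, *Consistency thresholds for the planted bisection model*, Electronic Journal of Probability, 21 (2016).

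[18] S. S. Mukherjee, P. Sarkar, and P. J. Bickel, *Two provably consistent divide and conquer clustering algorithms for large networks*, arXiv:1708.05573.

[19] C. Worrell and J. Lamperski, *Recovering locally distinguishable communities with applications to clustering training data*, preprint, January 2024.

[20] M. Xu, V. Jog, and P.-L. Loh, *Optimal rates for community estimation in the weighted stochastic block model*, arXiv:1706.01175.

[21] Y. Yu, T. Wang, and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika, 102 (2015).

[22] A. Y. Zhang and H. H. Zhou, *Minimax rates of community detection in stochastic block models*, Annals of Statistics, 44 (2016).

[23] Z. Zhou, *Rate-optimal spectral likelihood-ratio clustering in stochastic block models*, arXiv:2610.40531.

[24] Z. Zhou and P. Li, *Rate optimal Chernoff bound and application to community detection in the stochastic block models*, Electronic Journal of Statistics, 14 (2020).

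## A Analysis of Algorithm 2

*Proof of Lemma 4.1.* Every point of a patch is within scaled distance $0.5/k$ of its center. The triangle inequality gives the first claim.

The mean squared scaled distance from a uniform point of a patch to its center is $1/(12k^2)$. By Markov's inequality, the core has volume at least

$$\left(1-\frac1{12(0.4)^2}\right)k^{-m}\ge0.47\,k^{-m}. \tag{5}$$

Adjacent patches intersect in volume $k^{-m}/2$. We may assume that $N$ is large, by increasing $C$. Up to one removed vertex, each cardinality in the lemma is then binomial with mean between $0.23N$ and $0.51N$. The labels in a seed set are independent uniform signs given the attributes. Chernoff bounds and a union bound finish the proof, since there are at most $k^{2m}$ patches, and each has at most $2m$ neighbors when $k\ge2$ and none when $k=1$. Here we use that $2m(2k-1)^m\le Ck^{2m}$ for $k\ge2$. □

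## B Analysis of Algorithm 3

Write $D=D_\ell$, $\nu=a(0)(1-b(0))$ and $\theta=\frac12(a(0.9/k)+b(0.9/k))$. By (1) and monotonicity, every pair with $t_{ij}\le0.9/k$ satisfies

$$D/20\le\sigma_i\sigma_j(p_{ij}-\theta)\le D,\qquad p_{ij}(1-p_{ij})\le\nu. \tag{6}$$

Also $D\le\nu$, so $S_k=ND^2/\nu\le ND$.

We use Grothendieck's inequality in the following form; see [13]. If $X\succeq0$ has unit diagonal, then $|\langle Z,X\rangle|\le2\|Z\|_{\infty\to1}$ for every real matrix $Z$. Here $\|Z\|_{\infty\to1}$ is the maximum of $y^\top Zy'$ over sign vectors $y,y'$.

*Proof of Theorem 5.1.* Restrict all vectors and matrices to $W$. Put $w=|W|$ and $P=\mathbb EA$. For fixed sign vectors, $y^\top(A-P)y'$ is a sum of independent centered terms bounded by $2$, with total variance at most $2w^2\nu$. Bernstein's inequality and a union bound over $4^w$ choices give

$$\|A-P\|_{\infty\to1}\le C(w^{3/2}\sqrt\nu+w)\le CDw^2/\sqrt{S_k} \tag{7}$$

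with probability at least $1-e^{-w}$.

Change at most $\zeta w/2$ entries of $\sigma$ to obtain a balanced sign vector $\sigma'$. The matrix $X'=\sigma'\sigma'^\top$ is feasible, so $\langle A,X'-X\rangle\le1$. Hence

$$\langle P,X'-X\rangle\le1+4\|A-P\|_{\infty\to1}.$$

The matrix $X'-X$ has zero diagonal and its entries sum to zero. By (6),

$$\langle P,X'-X\rangle=\sum_{i\ne j}(p_{ij}-\theta)(X'_{ij}-X_{ij})\ge\frac D{20}\sum_{i,j}(1-\sigma_i\sigma_jX_{ij})-2\zeta Dw^2.$$

Put $\epsilon=\zeta+S_k^{-1/2}$. Since $|X_{ij}|\le1$, on the event (7) we obtain

$$\|X-\sigma\sigma^\top\|_F^2\le2\sum_{i,j}(1-\sigma_i\sigma_jX_{ij})\le C\epsilon w^2.$$

Let $u$ be the computed eigenvector, scaled to have length $\sqrt w$. The Davis–Kahan theorem [21] gives

$$\min_\pm\|u\pm\sigma\|_2^2\le8\|X-\sigma\sigma^\top\|_F^2/w\le C\epsilon w.$$

The vector $z$ is a balanced sign vector nearest to $u$, and $\pm\sigma'$ are balanced. Hence $\min_\pm\|z\pm\sigma\|_2^2\le C\epsilon w$. Statement 1 follows if $\zeta$ is small and $S_0$ is large.

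For statement 2, the votes of different target vertices use disjoint sets of edges, none of which lies inside $V_d$. So they are conditionally independent. Since $\sum_{i\in W}z_i=0$, the mean of $\sigma_j\omega\sum_iA_{ij}z_i$ is

$$\sum_{i\in W}(\omega z_i\sigma_i)\,\sigma_i\sigma_j(p_{ij}-\theta)\ge\frac{199}{200}\cdot\frac{wD}{20}-\frac{wD}{200}\ge\frac{wD}{25}.$$

Its variance is at most $w\nu$. Bernstein's inequality and $D\le\nu$ bound the probability that it is nonpositive by $e^{-cwD^2/\nu}\le e^{-c_0S_k}$. We take $S_0$ large enough that also $\delta\le1/400$. □

## C Analysis of Algorithm 4

Let $\omega^{Q,d}$ be the sign in Theorem 5.1. Define the *aligned labeling* $\tilde\sigma$ by applying Step 3 of Algorithm 4 to the vectors $\omega^{Q,d}z^{Q,d}$. Let $\mathcal G_d\in\mathcal F_d$ be the event that all seed sets in $V_d$ satisfy statement 1 of both Lemma 4.1 and Theorem 5.1.

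Given $\mathcal F_d$, the label $\tilde\sigma_j$ of a vertex $j\in V_{3-d}$ is a fixed function of $x_j$ and the edges from $j$ to $V_d$. Thus Theorem 5.1 gives the following property.

**(P)** *Given $\mathcal F_d$, the triples $(x_j,\sigma_j,\tilde\sigma_j)$, $j\in V_{3-d}$, are independent and identically distributed. They do not use the edges inside $V_{3-d}$. On $\mathcal G_d$, we have $\mathbb P(\tilde\sigma_j\ne\sigma_j\mid\mathcal F_d,x_j,\sigma_j)\le\delta$.*

**Lemma C.1.** *If $S_k\ge S_0$, then with probability at least $1-Ck^{2m}e^{-cN}$, the events $\mathcal G_1$ and $\mathcal G_2$ occur and $\hat\sigma=\pm\tilde\sigma$.*

*Proof.* Apply Lemma 4.1, Theorem 5.1 and a Chernoff bound. With the stated probability, their conclusions hold and each $\omega^{Q,d}z^{Q,d}$ has at most $N/200$ errors on its seed set and $N/200$ on its target set.

Linked labelings share at least $N/5$ vertices. For adjacent patches this is part of Lemma 4.1, and for the same patch it follows from $W^{Q,1}\subset U^{Q,2}$. Their aligned versions disagree on at most $N/50$ vertices, which is less than half of the overlap. So every comparison in the tree finds the correct relative sign. □

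*Proof of Theorem 6.1.* By (P), on $\mathcal G_d$ the number of errors of $\tilde\sigma$ in $V_{3-d}$ is conditionally dominated by a $\operatorname{Bin}(n,\delta)$ variable. Such a variable exceeds $un$ with probability at most $(e\delta/u)^{un}$. Together with (P) and Lemma C.1, this proves the first two bounds.

For $k=1$, use $S\le n$ and take $u=1/S$. If $S$ exceeds a large absolute constant, then $(e\delta S)^{n/S}\le e^{-c_0n/2}$. For smaller $S$, both claims hold after increasing $C$. □

## D Analysis of Algorithm 5

We first show that a set of distances that is rare overall is also rare as seen from nearly every point. An exponent strictly above $2$ is what gives an exceptional probability $o(1/n)$.

**Lemma D.1.** *There is an absolute constant $r>2$ such that $\mathbb E\,\pi_{x_1}(B)^r\le\pi(B)^{r/2}$ for every $m$ and every Borel set $B$.*

*Proof.* Let $X,Y$ be independent and uniform on $[0,1]$. Define $(\mathcal Kf)(x)=\mathbb Ef(|x-Y|)$. Norms of $f$ refer to the law of $|X-Y|$, which has density $2(1-u)$. Norms of $\mathcal Kf$ refer to the uniform law.

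Suppose that $f$ has mean zero, and put $g=\mathcal Kf$. The variables $g(X)$ and $g(Y)$ are the projections of $f(|X-Y|)$ onto the mean-zero functions of $X$ and of $Y$. These subspaces are orthogonal, so $\|g\|_2^2\le\frac12\|f\|_2^2$. By Cauchy–Schwarz,

$$|g(x)|\le\int_0^x|f|+\int_0^{1-x}|f|\le\|f\|_2\left(\sqrt{\tfrac12\log\tfrac1{1-x}}+\sqrt{\tfrac12\log\tfrac1x}\right),$$

so $\|g\|_4\le C\|f\|_2$. Interpolating by Hölder's inequality, we can fix $r>2$ so close to $2$ that $(r-1)\|g\|_r^2\le\|f\|_2^2$ for all such $f$.

For a real number $y\ne0$, let $F(u)=\|y+ug\|_r^2$. Then $F'(0)=0$, and differentiation and Hölder's inequality give

$$F''(u)\le2(r-1)\|y+ug\|_r^{2-r}\,\mathbb E\big[|y+ug|^{r-2}g^2\big]\le2(r-1)\|g\|_r^2.$$

Hence $\|y+g\|_r^2\le y^2+\|f\|_2^2=\|y+f\|_2^2$, which also holds for $y=0$. Thus $\mathcal K$ is a contraction from $L^2$ to $L^r$.

The same is true of $\mathcal K^{\otimes m}$. To see this, apply the bound one coordinate at a time, and exchange the $L^2$ and $L^r$ norms by Minkowski's integral inequality. Applying $\mathcal K^{\otimes m}$ to the indicator of $\{u:\|u\|_2/\sqrt m\in B\}$ proves the lemma. □

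*Proof of Theorem 7.1.* We use the following consequences of (4):

$$\delta=o(\eta^2),\qquad\eta^2M/\log n\to\infty,\qquad M/\eta=n^{o(1)},\qquad\eta^2T=o(S_k).$$

Theorem 6.1 with $u=\eta/2$ gives $L(\hat\sigma)\le\eta$ with probability $1-o(1/n)$. By Lemma C.1, we may analyze Algorithm 5 with $\tilde\sigma$ in place of $\hat\sigma$, on the event $\mathcal G_1$.

**Step 1: The bins and the exceptional set.** The law $\pi$ has no atoms. So the mass of each bin is a sum of between $M$ and $2M$ spacings of $n_0$ uniform points. By Chernoff bounds, with probability $1-o(1/n)$ every bin satisfies

$$M/n\le\pi(B)\le20M/n. \tag{8}$$

The function $\phi\circ a-\phi\circ b$ is nonincreasing, and its absolute value is at most $C\Delta$. Taking preimages of intervals of length $\eta\Delta$ partitions $[0,1]$ into at most $C/\eta$ deterministic intervals. Since $a$ and $b$ move in opposite directions, each varies by at most $\eta\Delta$ in the metric $H$ on each interval. For the same reason, any two values taken by $a$ or $b$ are within $H$-distance $C\Delta$.

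Let $J$ contain every $t$ such that the interval between $t$ and some endpoint of this partition has $\pi$-mass at most $20M/n$. Then $\pi(J)\le CM/(\eta n)=n^{-1+o(1)}$. Lemma D.1 and Markov's inequality give

$$\mathbb P(\pi_{x_1}(J)>\eta)\le\eta^{-r}\pi(J)^{r/2}=o(1/n).$$

Under (8), a bin that contains a point outside $J$ contains no endpoint. It therefore lies within one interval of the partition.

**Step 2: Mislabeled pairs.** Condition on $\mathcal F_1$, with $\mathcal G_1$ and (8) holding, and fix a bin $B$. By (P), a pair in $V_2$ belongs to each of the two classes of $B$ with probability at least $(\frac12-2\delta)\pi(B)$. It has distance in $B$ and a mislabeled endpoint with probability at most $2\delta\pi(B)$.

The corresponding proportions of pairs are U-statistics of independent triples. They obey the Chernoff bounds for an average of $\lfloor|V_2|/2\rfloor$ independent indicators [14, Section 5]. So, except with probability $Ce^{-c\eta^2M}$, both class proportions are at least $\pi(B)/4$ and the mislabeled proportion is at most $\eta^2\pi(B)$. Each class then has at least $cnM$ pairs, and at most a fraction $4\eta^2$ of them have a mislabeled endpoint. We take a union bound over the bins.

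**Step 3: Edge densities.** Condition also on all the triples. The edges inside $V_2$ remain independent with means $p_{ij}$. Consider the equal-label class of $B$, and let $l$ be its size. Let $\bar a_B$ be the average of $p_{ij}$ over this class, and let $a_B^\circ$ be the average of $a(t_{ij})$.

The Kullback–Leibler form of the Chernoff bound [14, Theorem 1] gives

$$H^2(\hat a_B,\bar a_B)\le4(\log n)/l\le\eta^2\Delta^2$$

except with probability $2n^{-4}$. Joint convexity and Step 2 give $H^2(\bar a_B,a_B^\circ)\le C\eta^2\Delta^2$. The same argument applies to $b$. Thus, simultaneously for all bins,

$$H(\hat a_B,a_B^\circ)+H(\hat b_B,b_B^\circ)\le C\eta\Delta. \tag{9}$$

The number $a_B^\circ$ lies between two values of $a$ on $B$, and similarly for $b_B^\circ$. By Step 1, $H(\hat a(t),a(t))+H(\hat b(t),b(t))$ is at most $C\Delta$ for all $t$, and at most $C\eta\Delta$ for $t\notin J$.

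**Step 4: Mixing.** By (5), $\pi([0,0.9/k])\ge(0.47k^{-m})^2=n^{-o(1)}$. So by (8) the first bin $B$ lies in $[0,0.9/k]$. For this bin, (1) gives

$$S_k/100\le N\chi(a_B^\circ,b_B^\circ)\le S_k.$$

Since $N\eta^2\Delta^2=o(S_k)$, it follows from (2) and (9) that $cs\le\hat s\le Cs$. This proves the bounds on $\tau$, and shows that $\eta\le\tau$ for large $n$. Finally, convexity gives $H^2(\check a,\hat a)\le\tau H^2(\hat b,\hat a)\le C\tau\Delta^2$, and likewise for $\check b$. Statement 2 follows from the triangle inequality. □

## E Analysis of Algorithm 6

Let $\Theta(x)=(1-\bar h(x))^{n-1}$. Let $\mu$ be the Cauchy law of scale $\frac12$, so that $e^{-|u|/2}=\int e^{i\xi u}\mu(d\xi)$.

**Lemma E.1.** *If $k$ is a resolution, then $\bar h(x)\ge cS_k/n$ for every $x$, and $\varepsilon_n\le\mathbb E\Theta(x_1)\le e^{-cS_k}$. If $T\le n/2$, then*

$$\varepsilon_n\ge\frac c{\sqrt{1+T}}\,\mathbb E\Theta(x_1).$$

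*Proof.* For $t\le0.9/k$, (1) and (2) give $h(t)\ge S/(800n)$. Every $x$ is within this distance of an entire core. So (5) gives the bound on $\bar h$.

Fix $x_1=x$ and write $\bar h=\bar h(x)$. The only oracle data relevant to $\sigma_1$ are the $n-1$ independent observations $(x_j,\sigma_j,A_{1j})$. Let $f^2$ and $g^2$ be the densities of one observation under $\sigma_1=1$ and $\sigma_1=-1$. Then $\int fg=1-\bar h$. Since a minimum is at most a geometric mean, the oracle error given $x$ is at most $\Theta(x)$.

Now suppose that $T\le n/2$, so $\bar h\le\frac12$. Let $\mathbb Q$ have density $fg/(1-\bar h)$, and let $Z=2\log(f/g)$. The optimal error from $l$ observations is

$$\tfrac12(1-\bar h)^l\,\mathbb E_{\mathbb Q}e^{-|Z_1+\dots+Z_l|/2}=\tfrac12(1-\bar h)^l\int\varphi(\xi)^l\mu(d\xi), \tag{10}$$

where the $Z_j$ are independent copies of $Z$ under $\mathbb Q$, with characteristic function $\varphi$.

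Negating $\sigma_j$ exchanges $f$ and $g$. So $Z$ is symmetric under $\mathbb Q$, and $\varphi$ is real. The inequality $\sqrt{fg}\,|\log(f/g)|\le|f-g|$ gives $\mathbb E_{\mathbb Q}Z^2\le16\bar h$. Hence $\varphi(\xi)\ge1-8\bar h\xi^2$.

Take the even $l\in\{n-1,n\}$, noting that an extra observation cannot increase the optimal error. Then $\varphi^l\ge0$ everywhere. Since $l\bar h\le T$, we also have $\varphi^l\ge\frac12$ for $|\xi|\le1/(4\sqrt{1+T})$. Insert these bounds into (10) and average over $x$. □

The next lemma controls the effect of using estimated laws for one pair.

**Lemma E.2.** *Let $P,P',\check P,\check P'$ be laws on $\{0,1\}$ with $H(P,\check P)\le\epsilon$ and $H(P',\check P')\le\epsilon$. Suppose that $\check P'=\check r^2\check P$, where $0\le\check r\le K$ and $K\ge1$. Let $r=\sqrt{P'/P}$ on the support of $P$. Then*

$$|\mathbb E_P\check r-\mathbb E_Pr|+|\mathbb E_P\sqrt{r\check r}-\mathbb E_Pr|\le C\big(\epsilon H(P,P')+K\epsilon^2\big).$$

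*Proof.* Let $f,g,\check f,\check g$ be the entrywise square roots of the four laws. They are unit vectors, $\check g=\check r\check f$, and $\mathbb E_Pr=1-\frac12\|f-g\|^2$. Since $\sum(f^2-\check f^2)=0$,

$$\mathbb E_P\check r=1-\tfrac12\|\check f-\check g\|^2+2\langle f-\check f,\check g-\check f\rangle+\sum(f-\check f)^2(\check r-1).$$

The norm $\|\check f-\check g\|$ is within $2\epsilon$ of $\|f-g\|=H(P,P')$. This bounds the first term in the lemma.

For the second term, it now suffices to bound $\mathbb E_P(\sqrt{\check r}-\sqrt r)^2$. This is the squared norm of

$$f\sqrt{\check r}-\sqrt{fg}=(f-\check f)\sqrt{\check r}+\sqrt{\check f}\,(\sqrt{\check g}-\sqrt g)+\sqrt g\,(\sqrt{\check f}-\sqrt f).$$

The first summand has squared norm at most $K\epsilon^2$. For nonnegative numbers $u,u',w$, the bound $w\le u+|u-w|$ gives

$$w(\sqrt{u'}-\sqrt u)^2\le|u'-u|^2+|u-w|\,|u'-u|.$$

Apply this with $(u,u',w)=(g,\check g,\check f)$ and $(f,\check f,g)$. By Cauchy–Schwarz, each remaining summand has squared norm at most $2\epsilon^2+\epsilon H(P,P')$. □

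*Proof of Theorem 8.1.* The bound on $\varepsilon_n$ is in Lemma E.1. We prove the bound on the loss in four steps.

**Step 1: Reduction to one vertex.** The graph $G-v$ follows the model on $n-1$ vertices and is independent of $x_v$. Take $\eta$ and $J$ from Theorem 7.1 for this graph. Let $\mathcal E_v$ be the event that the conclusions of that theorem hold and that $t_{vj}\in J$ for at most $2\eta n$ vertices $j$. Given $x_v$, the last count is $\operatorname{Bin}(n-1,\pi_{x_v}(J))$. Hence $\mathbb P(\mathcal E_v)=1-o(1/n)$.

Let $\omega_v=\operatorname{sign}\sum_{j\ne v}\hat\sigma_j^{(v)}\sigma_j$ and $\omega_0=\operatorname{sign}\sum_j\hat\sigma_j^{(0)}\sigma_j$. If both initial labelings have loss at most $1/10$, the second sign in Step 3 of Algorithm 6 equals $\omega_0\omega_v$. This fails with probability $o(1/n)$.

Put $y_v=\omega_v\operatorname{sign}(\lambda_v)$, which is a function of $G$ and $(\sigma_j)_{j\ne v}$. By symmetry of the vertices, it suffices to show for one $v$ that

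$$\mathbb P(y_v\ne\sigma_v,\ \mathcal E_v)\le(1+o(1))\varepsilon_n+o(1/n). \tag{11}$$

**Step 2: Comparison of likelihood ratios.** Condition on all labels, all attributes and $G-v$, and suppose that $\mathcal E_v$ holds. Write $\mathbb E'$ for expectation over the edges at $v$, which are still independent.

Let $P_j$ be the law of $A_{vj}$, and let $P'_j$ be its law if $\sigma_v$ is negated. Let $(\check P_j,\check P'_j)$ be the Bernoulli laws with means $(\check a(t_{vj}),\check b(t_{vj}))$ if $\sigma_v\omega_v\hat\sigma_j^{(v)}=1$, and with the means exchanged otherwise. Define $r_j$ and $\check r_j$ as in Lemma E.2, with $0/0=1$, and evaluate them at $A_{vj}$. The mixing step ensures that $\check r_j\le\tau^{-1/2}$. Set

$$R=\prod_jr_j^2,\qquad\check R=\prod_j\check r_j^2=e^{-\sigma_v\omega_v\lambda_v}.$$

An error $y_v\ne\sigma_v$ implies $\check R\ge1$.

If $j$ is correctly labeled and $t_{vj}\notin J$, Lemma E.2 applies with $\epsilon=C\sqrt\tau\Delta$ and gives the bound $C\sqrt\tau\Delta^2$. For the at most $3\eta n$ other vertices, it applies with $\epsilon=C\Delta$ and gives $C\tau^{-1/2}\Delta^2$. Write $h_j=h(t_{vj})$, so that $\mathbb E'r_j=1-h_j$. Since $\eta\le\tau\le e^{-c\sqrt s}$,

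$$\sum_j\Big(|\mathbb E'\check r_j-(1-h_j)|+|\mathbb E'\sqrt{r_j\check r_j}-(1-h_j)|\Big)\le\kappa:=CTe^{-c\sqrt s}. \tag{12}$$

By (4), $\kappa=o(S_k)$.

**Step 3: Strong signal.** By (12), the conditional error probability is at most $\mathbb E'\check R^{1/2}\le\exp(\kappa-\sum_jh_j)$. Average over the attributes, using $e^{-h}\le1-h/2$ on $[0,1]$ and $\bar h\ge cS_k/n$. This bounds the left side of (11) by $e^{-cS_k}$. It proves (11) when $S_k\ge C_1\log n$, for a sufficiently large absolute constant $C_1\ge1$.

**Step 4: The remaining range.** Suppose that $S_k<C_1\log n$. Then $S_k\le C_1s$, so (4) gives $\log T=o(\sqrt s)$. In particular, $h_j\le\frac12$ and $\kappa(1+T)\to0$. By independence,

$$\mathbb E'(\check R^{1/4}-R^{1/4})^2=\prod_j\mathbb E'\check r_j+\prod_j\mathbb E'r_j-2\prod_j\mathbb E'\sqrt{r_j\check r_j}.$$

By (12), each product equals $(1+O(\kappa))\prod_j(1-h_j)$. So the left side is at most $C\kappa\prod_j(1-h_j)$.

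Let $\rho=\kappa^{1/4}$. Markov's inequality, averaging over the attributes, and Lemma E.1 give

$$\mathbb P\big(\check R\ge1,\ R<(1-\rho)^4,\ \mathcal E_v\big)\le C\sqrt\kappa\,\mathbb E\Theta(x_v)\le C\sqrt{\kappa(1+T)}\,\varepsilon_n=o(\varepsilon_n).$$

It remains to treat errors with $R\ge(1-\rho)^4$. Let $\Pi$ be the posterior law of $\sigma_v$ given $G$ and the other labels. Then $R=\Pi(-\sigma_v)/\Pi(\sigma_v)$, and $y_v$ is a function of the conditioning data. Therefore

$$\begin{aligned}\mathbb P\big(y_v\ne\sigma_v,\ R\ge(1-\rho)^4\big)&=\mathbb E\big[\Pi(-y_v)\,\mathbf 1\{\Pi(y_v)\ge(1-\rho)^4\Pi(-y_v)\}\big]\\&\le(1-\rho)^{-4}\,\mathbb E\min\{\Pi(1),\Pi(-1)\}\\&=(1-\rho)^{-4}\varepsilon_n.\end{aligned}$$

Adding the last two bounds proves (11). □

## F Lower bounds and explicit thresholds

*Proof of Theorem 8.2.* **Step 1: The expected loss.** Let $\hat\sigma$ be any estimator and put $\Omega=\sum_j\hat\sigma_j\sigma_j$, so that $L=\frac12(1-|\Omega|/n)$. Draw $\xi$ independently and uniformly from $[-\sqrt n,\sqrt n]$. Guess $\sigma_v$ by

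$$\hat\sigma_v\operatorname{sign}\Big(\sum_{j\ne v}\hat\sigma_j\sigma_j-\xi\Big).$$

Each guess is available to the oracle, so the expected fraction of wrong guesses is at least $\varepsilon_n$.

If $|\Omega|>\sqrt n+1$, this fraction equals $L$. Otherwise $L\ge\frac14$. In that case, with probability at least $1-1/\sqrt n$ over $\xi$, we have $|\Omega-\xi|>1$. All the signs then agree, and the fraction is at most $L+|\Omega|/n$. Its conditional mean is therefore at most $L+3/\sqrt n\le(1+12/\sqrt n)L$. This proves the first claim.

**Step 2: Single flips.** From now on we work along the given subsequence. Let $R_{ij}$ be the likelihood of $A_{ij}$ with $\sigma_i\sigma_j$ negated, divided by its true likelihood. Put $R_v=\prod_{j\ne v}R_{vj}$. With the convention $0^z=0$, define

$$Y_v=\min\{1,R_v\}=\int R_v^{1/2+i\xi}\,\mu(d\xi). \tag{13}$$

The mean of $Y_v$ is the integral of the minimum of the two oracle likelihoods, so $\mathbb EY_v=2\varepsilon_n$.

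For $\frac12\le\operatorname{Re}z\le1$ and $u\ge0$, we have

$$|u^z-1-z(u-1)|\le C|z|^2(\sqrt u-1)^2.$$

For $u\in[\frac14,4]$ this follows from Taylor's theorem. For other $u$ it follows from $(\sqrt u-1)^2\ge c(1+u)$.

Let $\Phi_{ij}(z)=\mathbb E[R_{ij}^z\mid x,\sigma]$. Both $1-\Phi_{ij}(1)$ and $\mathbb E[(\sqrt{R_{ij}}-1)^2\mid x,\sigma]$ lie in $[0,2h(t_{ij})]$. Consequently

$$|\Phi_{ij}(z)-1|\le C|z|^2T/n. \tag{14}$$

**Step 3: The second moment.** Let $z=\frac12+i\xi$ and $z'=\frac12+i\xi'$. Write $\mathbb E''$ for expectation given $(x_1,\sigma_1,x_2,\sigma_2)$. By the symmetry of $\sigma_3$, the quantity $F(x_1,z)=\mathbb E''\Phi_{13}(z)$ depends only on $x_1$ and $z$. Independence gives $\mathbb E''R_1^z=F(x_1,z)^{n-1}$ and

$$\mathbb E''[R_1^zR_2^{z'}]=\Phi_{12}(z+z')\,\big(\mathbb E''[\Phi_{13}(z)\Phi_{23}(z')]\big)^{n-2}.$$

By (14), the inner expectation equals $F(x_1,z)F(x_2,z')+O(|z|^2|z'|^2T^2/n^2)$. Suppose that $|\xi|,|\xi'|\le n^{1/10}$. Then this error is at most $n^{-8/5+o(1)}$, and $\Phi_{12}$ and both factors $F$ are within $n^{-4/5+o(1)}$ of $1$. Thus, uniformly in this range,

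$$\mathbb E''[R_1^zR_2^{z'}]=(1+O(n^{-1/2}))\,F(x_1,z)^{n-1}F(x_2,z')^{n-1}. \tag{15}$$

For all $\xi$ and $\xi'$, we have $|F(x,z)|^{n-1}\le\Theta(x)$. By (15) at $\xi=\xi'=0$, we also have

$$|\mathbb E''[R_1^zR_2^{z'}]|\le\mathbb E''\sqrt{R_1R_2}\le2\Theta(x_1)\Theta(x_2).$$

The frequencies outside the range of (15) have $\mu\otimes\mu$-measure $O(n^{-1/10})$. Integrating by means of (13), and then using Lemma E.1, we obtain

$$\mathbb EY_1Y_2=(2\varepsilon_n)^2+O(n^{-1/10})(\mathbb E\Theta(x_1))^2=(1+o(1))(2\varepsilon_n)^2.$$

**Step 4: Failure of exact recovery.** Let $Y=\sum_vY_v$. Its mean $2n\varepsilon_n$ is bounded away from zero, and $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y$ does not tend to zero in probability.

For $n\ge3$, the $n$ single flips give distinct partitions, all different from the true one. So the posterior probability of the true partition given $G$ is at most $1/(1+Y)$. If an estimator recovered exactly, the posterior probability of its output would tend to one in mean, and that output would be the true partition with probability tending to one. This would force $Y\to0$ in probability, a contradiction. □

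*Proof of Corollary 3.2.* The function $h_\infty$ is continuous and nonincreasing, and $T=O(\log n)$. So $\Theta(x)=(1+o(1))e^{-n\bar h(x)}$ uniformly, and Lemma E.1 gives

$$\varepsilon_n=n^{o(1)}\,\mathbb E\,n^{-I_m(x_1)},\qquad I_m(x):=\mathbb E\,h_\infty(t(x,y)).$$

For $Y$ uniform on $[0,1]$ and any $u\in[0,1]$, the variable $|u-Y|$ is stochastically at most $Y$. So $I_m$ is smallest at the corners. For fixed $m$, its continuity gives the first case.

Now let $m\to\infty$, and let $u(x)\in[0,\frac14]$ be the squared scaled distance from $x$ to the center of the cube. Given $x$, the variable $t(x,y)^2$ has mean $u(x)+\frac1{12}$ and variance at most $1/m$. Hence $I_m(x)=h_\infty(\sqrt{u(x)+1/12})+o(1)$ uniformly. Moreover, $u(x_1)$ is an average of $m$ independent copies of $(Y-\frac12)^2$.

- If $m=o(\log n)$, then $u(x_1)$ lies in any fixed neighborhood of $\frac14$ with probability $e^{-O(m)}=n^{-o(1)}$. This gives the second case.
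- If $m/\log n\to\gamma\in(0,\infty)$, Cramér's theorem and Varadhan's lemma give the third case.
- If $m/\log n\to\infty$, then $u(x_1)$ leaves any fixed neighborhood of $\frac1{12}$ with probability smaller than every power of $1/n$. This gives the fourth case.

The statements about $I>1$ and $I<1$ now follow from Theorem 3.1.

For the final claim, implied constants may depend on $m$, on $h_\infty$, and on the bound for the ratios. The variable $Z$ in (10) is now bounded, so $\mathbb E_{\mathbb Q}Z^2\asymp\bar h(x)\asymp(\log n)/n$. By the Berry–Esseen theorem, $Z_1+\dots+Z_{n-1}$ lies in any unit interval with probability $O((\log n)^{-1/2})$. Together with (10) and Lemma E.1, this gives

$$\varepsilon_n\asymp(\log n)^{-1/2}\int_{[0,1]^m}e^{-n\bar h(x)}\,dx.$$

By reflection it suffices to integrate over $[0,\frac12]^m$. Consider a coordinate of $x$ with value $u$, and let $\varrho$ be the squared Euclidean distance between $x$ and $y$ in the other coordinates. The partial derivative of $\bar h$ in this coordinate is

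$$\mathbb E\left[h\Big(\sqrt{(u^2+\varrho)/m}\Big)-h\Big(\sqrt{((1-u)^2+\varrho)/m}\Big)\right].$$

It lies between $0$ and $O((\log n)/n)$. For $u\le\frac14$, the two arguments differ by at least $1/(4m)$. The strict decrease of $h_\infty$ then makes the derivative of order $(\log n)/n$.

It follows that $n(\bar h(x)-\bar h(\mathbf 0))\asymp\|x\|_1\log n$ on $[0,\frac12]^m$. Therefore

$$\varepsilon_n\asymp(\log n)^{-m-1/2}\,e^{-n\bar h(\mathbf 0)},$$

and statement 2 of Theorem 3.1 completes the proof. □
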